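# Approximation Analysis of Stable Convolutional Networks: A Threshold in the Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a convolutional neural network (CNN) on $n$ pixels stable if all its layers are nonexpansive in the normalized Euclidean norm. We show that the advantage of such networks over shallow ones is governed by the number of channels. Suppose that each pixel is seen by at most $\Lambda$ neurons and that each nonlinear unit has at most $d$ inputs and outputs. At any fixed accuracy, a stable network can then be evaluated from $Q=(2d\Lambda)^{O(\sqrt\Lambda)}$ random pixels, and it is uniformly approximated by a one-hidden-layer ReLU network of width $n2^Q$ and path norm $2^Q$. For the number of pixels and for the path norm, the exponent $\sqrt\Lambda$ is optimal. This gives a threshold for trees of depth $L$ with $c$ channels and filter size $r\ge L$. If $c=o(L)$, then $n^{o(1)}$ pixels suffice. If $c$ is proportional to $L$ and $r\ge L^{3/\delta}$ is a power of two, then constant accuracy can require $n^{1-\delta}$ pixels and a shallow path norm of $2^{n^{1-\delta}}$. Finally, we give an explicit stable CNN with filter size 2, polylogarithmically many parameters and constant margin, whose shallow approximations need path norm $\exp(n^{\Omega(1/\log\log n)})$.

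## 1 Introduction

Two properties are often used to explain why CNNs classify well. The target is compositional, being assembled from local functions at successive scales. It is also stable, so that a small change in every pixel changes it little. Bao, Li, Shen, Tai, Wu and Xiang [2] put the two together. They consider functions on $[0,1]^n$ composed along an $r$-ary tree from constituents with Lipschitz constant $O(1/\sqrt r)$. Under approximation rate assumptions on the constituents, they show that a CNN with polylogarithmically many parameters suffices, and they compare this with an upper bound for one-hidden-layer networks.

A comparison of upper bounds does not show that shallow networks are worse. Moreover, the two properties work against each other. A nonexpansive layer shrinks some distances whenever it acts nonlinearly, and later layers cannot restore them. A stable network that separates two classes can therefore spend only a limited amount on nonlinearity, however deep it is. The aim of this paper is to find out how much this amount can buy.

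Our first result is an upper bound for all layerwise nonexpansive networks. Filters may overlap, and the nonlinear units may be arbitrary nonexpansive maps with at most $d$ inputs and outputs. If each pixel lies in the receptive fields of at most $\Lambda$ neurons, then the output can be estimated to accuracy $\varepsilon$ from
$$Q=(2d\Lambda/\varepsilon)^{O(\sqrt\Lambda/\varepsilon^2)}$$
pixels, and one hidden layer of width $n2^Q$ approximates it uniformly (Theorem 1). For the usual pyramidal CNN with bounded filters and $c=o(\log n/(\log\log n)^2)$ channels, $Q=n^{o(1)}$ at fixed accuracy.

Our second result is a matching lower bound (Theorem 2). With $c$ channels, a layer can hide its output from every small set of its inputs while losing only an $O(1/c)$ fraction of the distance between the classes. Together, the two theorems locate a threshold for trees of depth $L$ whose filter size is a sufficiently large polynomial in $L$. With $o(L)$ channels, $n^{o(1)}$ pixels suffice at every fixed accuracy. With $\Omega(L)$ channels, $n^{1-\delta}$ pixels can be necessary at some fixed accuracy, and shallow networks then need path norm $2^{n^{1-\delta}}$ (Corollary 3). Thus an exponential advantage of depth is compatible with stability, but in this regime only when the number of channels keeps up with the depth.

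The hard functions in Theorem 2 use abstract Lipschitz constituents. Our third result uses only size-2 filters, $1\times1$ convolutions and max-pooling over channels. It gives a stable CNN with $O(\log^5 n)$ parameters and constant margin, for which one hidden layer needs path norm $\exp(n^{\Omega(1/\log\log n)})$ (Theorem 3).

We now discuss related work. Approximation of tree compositions was developed in [16], and separations between CNNs and networks without weight sharing are proved in [26]. Lower bounds for a multiscale model with Gaussian inputs appear in [6]. The classical depth separations [9, 25] use rapidly oscillating targets. For targets with a bounded Lipschitz constant and at fixed accuracy, polynomial width suffices if the target is radial [21] or the error is measured under the uniform distribution [13]. The closest lower bound is that of Safran, Reichman and Valiant [22]. They separate depths two and three exponentially for an $O(1)$-Lipschitz target at constant accuracy, under a bound on the weights. Their deep network has polynomial size, and its individual layers are not required to be nonexpansive.

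Layerwise nonexpansive networks include scattering networks [15], Parseval networks [7] and GroupSort networks [1]. Their universality was recently established in [12, 17], with no bound on the number of channels imposed by the problem. On the sampling side, constant-query tests are known for bounded-width branching programs [18] and bounded-arity Boolean read-once formulas [10]. Those results concern discrete formulas rather than Lipschitz constituents.

Several tools are borrowed. The iteration in Section 2 is a nonlinear analogue of the repeated use of a catalyst in quantum transducers [4]. It treats the network as an equilibrium equation, as in [20], and is simulated locally in the spirit of [19]. The lower bounds use secret sharing [23], bounded indistinguishability [5] and the pattern matrix method [24]. The step that connects these tools to the number of channels is Lemma 1.

Section 2 proves the upper bound, and Section 3 the lower bounds and the threshold. Section 4 concludes. Two proofs about shallow networks are given in the appendices.

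## 2 Approximation Analysis of Stable Networks

### 2.1 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. A map is nonexpansive if it is 1-Lipschitz. We use Kirszbraun's theorem [14]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Definition 1.** *A stable network on $[0,1]^n$ is defined by $z^0=x/\sqrt n$ and, for $l=1,\dots,L$,*
$$Z^l=W^lz^{l-1}+b^l,\qquad z^l=\big(g_v(Z_v)\big)_{v\in\mathcal V_l}.$$
*Here $\|W^l\|\le1$, the coordinates of $Z^l$ are partitioned into blocks $Z_v$ indexed by the units $v\in\mathcal V_l$, and each $g_v:\mathbb R^{d_v}\to\mathbb R^{c_v}$ is nonexpansive. We write $z_v=g_v(Z_v)$. The feature map is $T(x)=z^L$, and the output is $F(x)=\langle w,T(x)\rangle+b$ with $\|w\|\le1$.*

In particular, $|F(x)-F(x')|\le\|x-x'\|/\sqrt n\le1$. If the layers instead have Lipschitz constants with product $K$, then rescaling shows that $F/K$ is stable.

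**Definition 2.** *The receptive field of pixel $i$ is $\{i\}$. The receptive field $\mathcal R_v$ of a unit is the union of the fields of the units, or pixels, that are joined to it by a nonzero weight from the preceding layer. The load and the fan-in of the network are*
$$\Lambda=\max_i\sum_{v:\ i\in\mathcal R_v}c_v,\qquad d=\max_v\max(d_v,c_v).$$

Units with empty receptive field are constant, and we absorb them into the biases. We assume $\Lambda\geq 1$. The fan-in concerns only the nonlinear units; the rows of $W^l$ may have any number of nonzero entries.

**Definition 3.** *Let $n=r^L$. The class $\mathcal C(r,L,c)$ consists of the functions computed along the complete $r$-ary tree of depth $L$ as follows. The leaves hold the pixels. Each internal node holds a vector $y_v$ of dimension at most $c$, which is an $r^{-1/2}$-Lipschitz function of the concatenated values of its children. The root is scalar.*

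For $c=1$ these are the compositional functions of [2], with the constant in their stability assumption set to one and without requiring shared constituents. If a node has a fraction $p_v$ of the pixels below it, then $z_v=\sqrt{p_v}\,y_v$ defines a stable network with
$$\Lambda\le cL,\qquad d\le rc.\tag{1}$$

**Remark 1.** *Consider a stable CNN in a fixed spatial dimension with $c$ channels, $O(\log n)$ layers and bounded, possibly overlapping, filters. Suppose that its activations and pooling maps act on disjoint bounded windows, and that the resolution is halved at least once every $O(1)$ layers. The side of a receptive field is then at most a constant times the accumulated stride. Each pixel is seen from $O(1)$ positions per layer, so $\Lambda=O(c\log n)$ and $d=O(c)$.*

### 2.2 Problem formulation

We measure the complexity of $F$ in two ways. Let $N_\varepsilon(F)$ be the least $N$ for which some randomized estimator $\widetilde F$ reads at most $N$ pixels, possibly adaptively, and satisfies
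$$\mathbb E|\widetilde F(x)-F(x)|^2\le\varepsilon^2\qquad\text{for every }x\in[0,1]^n.$$

A shallow network and its path norm are
$$G(x)=a_0+\sum_{k=1}^M a_k\,\sigma(\langle w_k,x\rangle+b_k),\qquad \|G\|_{\rm path}=\sum_{k=1}^M|a_k|\,\|w_k\|_1 .$$
Let $P_\varepsilon(F)$ be the infimum of the path norms of shallow ReLU networks with $\|G-F\|_\infty\le\varepsilon$. If all weights are at most $H$ in absolute value, then $\|G\|_{\rm path}\le MnH^2$. A lower bound on the path norm is therefore a lower bound on the width or on the weights.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $F$ be stable with load at most $\Lambda$ and fan-in at most $d$, let $0<\varepsilon\le1/2$, and put*
$$Q=(2d\Lambda/\varepsilon)^{C\sqrt\Lambda/\varepsilon^2}.$$

1. *$N_\varepsilon(F)\le Q$, and the pixels can be chosen independently of $x$.*
2. *There is a shallow ReLU network $G$ with at most $n2^Q$ hidden units such that $\|G\|_{\rm path}\le2^Q$ and $\|G-F\|_\infty\le\varepsilon$.*

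The theorem also restricts the classification problems that a stable feature map can make separable in the sense of [2].

**Corollary 1.** *Let $T$ be a stable feature map with $p$ outputs, load $\Lambda$ and fan-in $d$. Suppose that $\|T(x_0)-T(x_1)\|\ge\gamma>0$ for all $x_0\in\Omega_0$ and $x_1\in\Omega_1$, where both classes are nonempty. Define $Q$ with the parameters $\Lambda+1$, $\max(d,p)$ and $\varepsilon=\gamma/4$. Then the label of each point of $\Omega_0\cup\Omega_1$ can be found from $Q$ pixels with probability at least $3/4$.*

*Proof.* Append the unit $z\mapsto\min\{\gamma,\operatorname{dist}(z,T(\Omega_0))\}$. The resulting stable network equals $0$ on $\Omega_0$ and $\gamma$ on $\Omega_1$. Apply Theorem 1 and Markov's inequality to the squared error. □

### 2.3 Overview of the analysis

Fix a distribution $\mu$ on the inputs. We replace every nonlinear unit by a linear contraction that receives an additional input $h_v(x)$. If all the additional inputs were known, the output would be a linear form and could be estimated by sampling.

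There are two facts to establish. First, the total energy of the additional inputs is at most $\sqrt\Lambda/2$. This is where the number of channels enters. Second, these inputs solve a nonexpansive fixed-point equation. Each step of the fixed-point iteration either gives an accurate output or removes about $\varepsilon^2$ from the energy of the error. Hence $O(\sqrt\Lambda/\varepsilon^2)$ steps suffice, and each step multiplies the number of pixels read by a polynomial in $d\Lambda/\varepsilon$. A minimax argument then removes the dependence on $\mu$.

### 2.4 Linearization of a stable network

Let $\mu$ be finitely supported, and put $\bar x=(x-\mathbb E_\mu x)/\sqrt n$. Note that $\|\bar x\|\le1$. For the variables $Z_v$, $z_v$ and $F$, a bar denotes subtraction of the mean.

**Lemma 1.** *There are a linear map $A$ with $\|A\|\le1$, a nonexpansive map $\varphi$, and vector-valued functions $h,f$ on $\operatorname{supp}\mu$ with the following properties.*

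1. *$A(\bar x,h(x))=(\bar F(x),f(x))$ and $h(x)=\varphi(f(x))$ on $\operatorname{supp}\mu$.*
2. *$\mathbb E_\mu\|h\|^2\le\sqrt\Lambda/2$.*
3. *Each column of $A$ has at most $3d\Lambda$ nonzero entries, and each coordinate of $\varphi$ depends on at most $2d$ coordinates of its argument.*

*Proof.* **The loss at a unit.** Define
$$S_v(x,x')=\|Z_v(x)-Z_v(x')\|^2-\|z_v(x)-z_v(x')\|^2,\qquad p_v=|\mathcal R_v|/n .$$
The block $Z_v$ is a nonexpansive function of $x/\sqrt n$ and depends only on the pixels in $\mathcal R_v$. Hence $0\le S_v\le p_v$. Since $\|W^l\|\le1$,
$$\sum_{v\in\mathcal V_l}S_v(x,x')\le\|z^{l-1}(x)-z^{l-1}(x')\|^2-\|z^l(x)-z^l(x')\|^2 .$$
Let $\eta_v=\mathbb E S_v(x,x')$, with $x,x'$ drawn independently from $\mu$. Summing over the layers and using the definition of the load gives
$$\sum_v\eta_v\le1,\qquad \sum_vc_vp_v\le\Lambda.\tag{2}$$

**The additional input.** For a vector-valued function $a$, let $\Gamma(a)$ be the operator on $L^2(\mu)$ with kernel $\langle a(x),a(x')\rangle$. Thus
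$$\langle\psi,\Gamma(a)\psi\rangle=\|\mathbb E[\psi a]\|^2,\qquad \operatorname{tr}\Gamma(a)=\mathbb E\|a\|^2 .$$
Let $\Pi$ be the orthogonal projection onto functions of mean zero, and regard $S_v$ as an integral operator. Expanding the squared distances gives
$$\Gamma(\bar z_v)-\Gamma(\bar Z_v)=\tfrac12\Pi S_v\Pi .$$

Let $M_v$ be the positive part of this operator. On the range of $M_v$, the form $\Gamma(\bar z_v)$ is positive definite, because $\Gamma(\bar Z_v)\succeq0$. Therefore $\operatorname{rank}M_v\le\operatorname{rank}\Gamma(\bar z_v)\le c_v$, and
$$\operatorname{tr}M_v\le\sqrt{c_v}\,\|M_v\|_{\rm HS}\le\tfrac12\sqrt{c_v\,\mathbb ES_v^2}\le\tfrac12\sqrt{c_vp_v\eta_v}.$$
By the spectral theorem, $M_v=\Gamma(h_v)$ for some $h_v:\operatorname{supp}\mu\to\mathbb R^{c_v}$. Put $h=(h_v)_v$. The Cauchy–Schwarz inequality and (2) give
$$\mathbb E\|h\|^2=\sum_v\operatorname{tr}M_v\le\tfrac12\sqrt\Lambda,$$
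which is property 2.

**The linear unit.** We have $\Gamma(\bar z_v)\preceq\Gamma(\bar Z_v)+\Gamma(h_v)$. Hence the assignment
$$\mathbb E[\psi\,(\bar Z_v,h_v)]\longmapsto\mathbb E[\psi\,\bar z_v],\qquad\psi\in L^2(\mu),$$
is a well-defined linear contraction on a subspace of $\mathbb R^{d_v+c_v}$. This is the argument of Douglas's lemma [8]. Extend it by zero on the orthogonal complement and call it $C_v$. Taking $\psi$ supported at one point shows that
$$\bar z_v(x)=C_v(\bar Z_v(x),h_v(x))\qquad\text{on }\operatorname{supp}\mu.$$

Put $E_v=(I-C_v^\top C_v)^{1/2}$ and $f_v=E_v(\bar Z_v,h_v)$. For every vector $y$,
$$\|y\|^2=\|C_vy\|^2+\|E_vy\|^2.\tag{3}$$
Apply (3) to the difference of $(\bar Z_v,h_v)$ at two inputs. This gives
$$\|h_v(x)-h_v(x')\|^2=\|f_v(x)-f_v(x')\|^2-S_v(x,x')\le\|f_v(x)-f_v(x')\|^2 .$$
Thus $h_v$ is a nonexpansive function of $f_v$ on $\operatorname{supp}\mu$. Let $\varphi_v$ be a Kirszbraun extension of this function to $\mathbb R^{d_v+c_v}$. Put $f=(f_v)_v$, and let $\varphi=(\varphi_v)_v$ act blockwise.

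**The linear network.** For arbitrary $\xi\in\mathbb R^n$ and $u=(u_v)_v$, define
$$\hat z^0=\xi,\quad \hat Z^l=W^l\hat z^{l-1},\quad \hat z_v=C_v(\hat Z_v,u_v),\quad \hat f_v=E_v(\hat Z_v,u_v),$$
and set $A(\xi,u)=(\langle w,\hat z^L\rangle,\hat f)$. Property 1 follows by induction on the layer. By (3),
$$\|\hat z^l\|^2+\sum_{v\in\mathcal V_l}\|\hat f_v\|^2\le\|\hat z^{l-1}\|^2+\sum_{v\in\mathcal V_l}\|u_v\|^2 .$$
Summing over $l$ proves that $\|A\|\le1$.

Finally, $\xi_i$ affects $\hat f_v$ only if $i\in\mathcal R_v$, and $u_{v'}$ affects $\hat f_v$ only if $\mathcal R_{v'}\subseteq\mathcal R_v$. Since $\mathcal R_{v'}$ is nonempty, there are at most $\Lambda$ such units $v$ in either case. Each contributes at most $2d$ rows, and the output contributes one more. This proves property 3. □

### 2.5 Evaluation by sampling

The next lemma is length-squared sampling [11].

**Lemma 2.** *Suppose that $\|A\|\le1$ and that each column of $A$ has at most $m$ nonzero entries. For each integer $B\ge1$ there is a random matrix $\widetilde A$ with at most $B$ nonzero entries per row such that*
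$$\mathbb E\widetilde A=A,\qquad \mathbb E\|(\widetilde A-A)y\|^2\le\frac mB\|y\|^2\quad\text{for all }y.$$

*Proof.* For a nonzero row $a$, draw $j$ with probability $a_j^2/\|a\|^2$. The variable $\|a\|^2y_j/a_j$ has mean $\langle a,y\rangle$. Since $\|a\|\le1$, its second moment is at most $\sum_{j:a_j\ne0}y_j^2$. Average $B$ independent copies, and sum the variances over the rows. □

**Proposition 1.** *Let $F$ be as in Theorem 1, let $\mu$ be finitely supported, and let $0<\varepsilon\le1/2$. There is a function $J$ of at most $(2d\Lambda/\varepsilon)^{O(\sqrt\Lambda/\varepsilon^2)}$ pixels with $\mathbb E_\mu|J-F|^2\le\varepsilon^2$.*

*Proof.* Take $A,\varphi,h,f$ from Lemma 1, and put
$$H=\tfrac12\sqrt\Lambda,\qquad K=\lceil2\sqrt\Lambda/\varepsilon^2\rceil,\qquad B=\lceil3d\Lambda K(3+4H)\rceil,\qquad\nu=3d\Lambda/B .$$
Let $\widetilde A_0,\widetilde A_1,\dots$ be independent matrices given by Lemma 2. Starting from $h^0=0$, define
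$$(F^k,f^k)=\widetilde A_k(\bar x,h^k),\qquad h^{k+1}=\varphi(f^k).$$
Write $\Delta_k=\mathbb E\|h^k-h(x)\|^2$ and $e_k=\mathbb E|F^k-\bar F(x)|^2$. The expectations are over both $x\sim\mu$ and the matrices.

Given $x$ and $h^k$, the sampling error has mean zero. Since $\varphi$ is nonexpansive and $\|A\|\le1$,
$$
\begin{aligned}
e_k+\Delta_{k+1}&\le\mathbb E\big\|\widetilde A_k(\bar x,h^k)-A(\bar x,h(x))\big\|^2\\
&\le\Delta_k+\nu\,(1+\mathbb E\|h^k\|^2)\\
&\le\Delta_k+\nu\,(1+2\Delta_k+2H).
\end{aligned}
$$
We have $\Delta_0\le H$ and $\nu(3+4H)\le1/K$. By induction, $\Delta_k\le H+k/K$ for $k\le K$, and
$$e_k+\Delta_{k+1}\le\Delta_k+1/K\qquad(k<K).$$
Summing gives $\sum_{k<K}e_k\le H+1\le2\sqrt\Lambda$. Hence $e_k\le\varepsilon^2$ for some $k<K$. Fix a realization of the matrices for which the error under $\mu$ is at most $\varepsilon^2$, and put $J=F^k+\mathbb E_\mu F$.

The number $F^k$ depends on at most $B$ coordinates of $(\bar x,h^k)$. Each coordinate of $h^{j+1}$ depends on at most $2dB$ coordinates of $(\bar x,h^j)$, and $h^0$ is constant. So $J$ depends on at most $(2dB)^K$ pixels. Since $B=O(d\Lambda^2/\varepsilon^2)$, the bound follows. □

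*Proof of Theorem 1, part 1.* Let $N$ be the bound of Proposition 1 at accuracy $\varepsilon/4$. Put $m=\lceil4/\varepsilon^2\rceil$ and $\mathcal X=\{0,1/m,\dots,1\}^n$. Let $\mathcal J$ be the compact set of functions on $\mathcal X$ that depend on at most $N$ coordinates and take values in the interval $F([0,1]^n)$.

Clipping to this interval does not increase the error. Thus, for every distribution on $\mathcal X$, some $J\in\mathcal J$ has mean squared error at most $\varepsilon^2/16$. As in Yao's principle [27], apply the minimax theorem to the convex hull of the vectors $(|J(x)-F(x)|^2)_{x\in\mathcal X}$. We obtain a random $J\in\mathcal J$ with
$$\mathbb E|J(x)-F(x)|^2\le\varepsilon^2/16\qquad\text{for every }x\in\mathcal X.$$

For $x\in[0,1]^n$, let $X$ have independent coordinates with $mX_i\sim\operatorname{Binomial}(m,x_i)$. Then
$$\mathbb E|F(X)-F(x)|^2\le\mathbb E\|X-x\|^2/n\le1/(4m)\le\varepsilon^2/16.$$
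Consequently,
$$\big(\mathbb E|J(X)-F(x)|^2\big)^{1/2}\le\varepsilon/2.\tag{4}$$
The estimator $J(X)$ reads at most $N$ pixels, chosen independently of $x$. □

Part 2 is deduced from (4) in Appendix A.

## 3 Scaling Analysis: Channels against Depth

We now construct stable functions that use their whole depth. The data are generated from the label downward, along a tree.

### 3.1 A hierarchical model for the data

Let $q$ be a power of two, and let $\chi(y)=(-1)^{\operatorname{Tr}y}$ be the canonical additive character of $\mathbb F_q$. The $q$ vectors $(\chi(az))_{a\in\mathbb F_q}$, $z\in\mathbb F_q$, are mutually orthogonal. We write $e_z$ for standard basis vectors.

**Definition 4.** *A $t$-private rule of length $r$ assigns to each $s\in\mathbb F_q$ a distribution on $\mathbb F_q^r$, so that the joint law of any $t$ coordinates does not depend on $s$.*

Given such a rule, an integer $\ell$ and a label $s\in\{0,1\}\subset\mathbb F_q$, generate an input as follows. All random choices are independent.

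1. Start with $s$ at the root. Apply the rule to every symbol for $\ell$ successive levels, obtaining $r^\ell$ symbols.
2. Replace each symbol $z$ by the $q$ signs $\chi(az)$, $a\in\mathbb F_q$.
3. For each sign $\zeta$, draw $(\alpha,\beta)\in\{\pm1\}^2\times\{\pm e_1,\pm e_2\}$ uniformly subject to $\langle\alpha,\beta\rangle=\zeta$. Write the four pixels
$$\tfrac12(1+\alpha_1),\quad\tfrac12(1+\alpha_2),\quad\tfrac12(1+\beta_1),\quad\tfrac12(1+\beta_2).$$

Each symbol at level $\ell$ now occupies a block of $4q$ pixels. We allow every block to be repeated a fixed number of times. Let $\mu_s$ be the resulting law and $\Omega_s$ its support, and put $\mu=(\mu_0+\mu_1)/2$.

**Lemma 3.** *Let $D=(t+1)^\ell$. Suppose that $F$ is constant on each of $\Omega_0$ and $\Omega_1$, and that the two values differ by $\gamma>0$.*

1. *Every estimator that reads fewer than $D$ pixels has mean absolute error at least $\gamma/2$ under $\mu$.*
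2. *Every shallow network $G$ with a 1-Lipschitz activation and $\mathbb E_\mu|G-F|\le\gamma/4$ satisfies $\|G\|_{\rm path}\ge\gamma2^{D/2}/4$.*

*Proof of part 1.* We claim that any fewer than $(t+1)^\ell$ symbols at level $\ell$ have a joint law that does not depend on the root symbol. This is trivial for $\ell=0$.

For the induction step, at most $t$ children of the root have $(t+1)^{\ell-1}$ or more of the selected symbols below them. The joint law of these children does not depend on the root symbol. Below each other child, the selected symbols have a law that does not depend on that child's symbol. The subtrees are conditionally independent given the children, so the claim follows.

Hence any fewer than $D$ pixels have the same law under $\mu_0$ and $\mu_1$. The same is true of the transcript, and therefore of the output, of an adaptive estimator that reads fewer than $D$ pixels. The triangle inequality gives the error bound. □

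Part 2 is proved in Appendix B. Steps 2 and 3 of the model can be undone at a constant cost in amplitude.

**Lemma 4.** *There is a map $\Phi:\mathbb R^{4q}\to\mathbb R^q$, composed of nonexpansive affine maps and maxima over disjoint pairs, such that $(4q)^{-1/2}\Phi$ sends every block encoding $z$ to $\theta_0e_z$, where $\theta_0=1/(8\sqrt2)$.*

*Proof.* For the pairs used in step 3,
$$\langle\alpha,\beta\rangle=|\alpha_1+\beta_1|+|\alpha_2+\beta_2|-2.\tag{5}$$
Let $x_k,x_k'$ be the pixels that encode $\alpha_k,\beta_k$. The affine map from these pixels to the two numbers $\pm(x_k+x_k'-1)/2$ is nonexpansive, and the maximum of the two numbers is $|\alpha_k+\beta_k|/4$. Add the maxima for $k=1,2$, subtract $1/2$, and divide by $\sqrt2$. This is again nonexpansive, and by (5) it gives $\zeta/(4\sqrt2)$.

Now apply the orthogonal matrix $q^{-1/2}(\chi(az))_{z,a}$ to the $q$ resulting numbers. The output is $\sqrt q\,e_z/(4\sqrt2)$. □

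### 3.2 The threshold

**Theorem 2.** *Let $q\ge128$ and $r\ge q^2$ be powers of two, and let $L\ge2$. There are a function $F\in\mathcal C(r,L,q)$, with one shared constituent per level, and distributions $\mu_0,\mu_1$ for which the conclusions of Lemma 3 hold with*
$$\gamma\ge\tfrac18e^{-2L/q},\qquad D\ge(r/q^2)^{L-1}.$$
*On $\Omega_0\cup\Omega_1$, the function $F$ agrees with a ReLU CNN that has $L\,r^{O(1)}$ parameters.*

*Proof.* **The rule.** Put $t=r/q^2$. We first find a matrix $U\in\mathbb F_q^{r\times(5t+1)}$ with two properties:

(a) any $t$ rows of its first $5t$ columns are linearly independent;

(b) for every $y\ne0$, the vector $Uy$ has at most $2r/q$ zero entries.

Choose $U$ uniformly at random. Property (a) fails with probability at most
$$\binom rt q^{t-5t}\le(eq^2)^tq^{-4t}\le q^{-t}.$$
For fixed $y\ne0$, the number of zeros of $Uy$ is binomial with mean $r/q=tq$. By Chernoff's bound, it exceeds twice its mean with probability at most $e^{-tq/3}$. Thus (b) fails with probability at most $q^{6t}e^{-tq/3}\le e^{-13}$, and a suitable $U$ exists.

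The rule sends $s$ to $U(a,s)$, where $a\in\mathbb F_q^{5t}$ is uniform. It is $t$-private by (a). By (b), tuples that come from different symbols differ in at least $(1-2/q)r$ positions. Use this rule for $\ell=L-1$ levels, and repeat each block $r/(4q)$ times. Then $n=r^L$ and $D=(t+1)^{L-1}$.

**The constituents.** The bottom constituent averages the repeated blocks and applies $(4q)^{-1/2}\Phi$. It is $r^{-1/2}$-Lipschitz and returns $\theta_0e_z$.

Put $\theta_k=\theta_0(1-2/q)^{k/2}$. For the $k$-th level above the bottom, where $1\le k\le L-1$, prescribe
$$(\theta_{k-1}e_{z_1},\dots,\theta_{k-1}e_{z_r})\longmapsto\theta_ke_s\qquad\text{whenever }(z_1,\dots,z_r)=U(a,s).$$
For two such inputs with different $s$, the squared distance is at least
$$(1-2/q)\,r\cdot2\theta_{k-1}^2=r\cdot2\theta_k^2,$$
while the squared distance between the outputs is $2\theta_k^2$. Inputs with the same $s$ have the same output. The prescription is therefore well defined and $r^{-1/2}$-Lipschitz, and we extend it by Kirszbraun's theorem.

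At the root, take the inner product with $(e_1-e_0)/\sqrt2$. The resulting $F$ is constant on each class, and
$$\gamma=\sqrt2\,\theta_{L-1}=\tfrac18(1-2/q)^{(L-1)/2}\ge\tfrac18e^{-2L/q}.$$

**The small CNN.** Formula (5) recovers each sign with ReLUs. A symbol is recovered from its signs by a Boolean circuit of size $q^{O(1)}$. By (b), $U$ is injective, so a parent symbol is an $\mathbb F_q$-linear function of its children. Each level is thus decoded by a Boolean circuit of size $r^{O(1)}$, the same at every position. A convolution with filter size and stride $r$, followed by $1\times1$ convolutions with ReLUs, implements this circuit. An affine map of the decoded label gives $F$. □

Since $F$ is $n^{-1/2}$-Lipschitz, the two classes are at distance at least $\gamma\sqrt n$. The first consequence of Theorem 2 is that the exponent in Theorem 1 is correct.

**Corollary 2.** *Let $\varepsilon=1/250$. For every power of two $L\ge128$, there is a stable network with load at most $\Lambda=L^2$ and fan-in at most $d=L^5$ such that*
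$$N_\varepsilon(F)\ge d^{\sqrt\Lambda/3},\qquad\log_2P_\varepsilon(F)\ge d^{\sqrt\Lambda/3}.$$
*For every stable network with these bounds on load and fan-in, both quantities are at most $d^{O(\sqrt\Lambda)}$.*

*Proof.* Take $q=L$ and $r=L^4$ in Theorem 2, and use (1). Then $\gamma/4\ge1/250$ and $D\ge L^{2(L-1)}$. Thus both $D$ and $D/2+\log_2(\gamma/4)$ exceed $L^{5L/3}$. The upper bound is Theorem 1. □

**Corollary 3.** *Let $L\to\infty$, let $r$ and $c$ depend on $L$, and put $n=r^L$.*

1. *Suppose that $r\ge L$ and $c=o(L)$. For every fixed $\varepsilon$, uniformly over $F\in\mathcal C(r,L,c)$,*
$$N_\varepsilon(F)\le n^{o(1)},\qquad\log_2P_\varepsilon(F)\le n^{o(1)}.$$
2. *Fix $\rho,\delta\in(0,1)$, and put $\varepsilon=e^{-4/\rho}/32$. Suppose that $c\ge\rho L$ and that $r\ge L^{3/\delta}$ is a power of two. For all large $L$, some $F\in\mathcal C(r,L,c)$ satisfies*
$$N_\varepsilon(F)\ge n^{1-\delta},\qquad\log_2P_\varepsilon(F)\ge n^{1-\delta}.$$

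*Proof.* If $c\le L\le r$, then Theorem 1 and (1) give
$$Q\le(2r^4/\varepsilon)^{C\sqrt{cL}/\varepsilon^2}=n^{O_\varepsilon(\sqrt{c/L})}.$$
This proves part 1.

For part 2, choose a power of two $q\in(\rho L/2,\rho L]$. For large $L$, Theorem 2 applies and gives $\gamma/4\ge\varepsilon$ and
$$D\ge r^{(1-2\delta/3)(L-1)}\ge n^{1-5\delta/6}.$$
Both lower bounds follow. □

**Remark 2.** *Take $r$ within a factor of two of $L^{3/\delta}$. The filter size is then polylogarithmic in $n$, and so is the parameter count of the CNN in Theorem 2. By Lemma 3, any network that approximates $F$ to accuracy $\varepsilon$ in $L^1(\mu)$, whatever its depth, must be connected to at least $n^{1-\delta}$ pixels. Without weight sharing, it needs that many parameters. This proves, for these multichannel stable targets, the exponential saving in parameters proposed in [2].*

**Remark 3.** *A constituent with $r=2^j$ children can be replaced by $j$ binary levels. The first $j-1$ levels only concatenate their inputs and divide by $\sqrt2$. The functions of Remark 2 therefore belong to $\mathcal C(2,\log_2n,c')$ with $c'=(\log n)^{O(1/\delta)}$. In the other direction, Theorem 1 gives $Q=n^{o(1)}$ at fixed accuracy for binary trees, and for the CNNs of Remark 1, whenever $c=o(\log n/(\log\log n)^2)$.*

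### 3.3 An explicit stable CNN

The function in Theorem 2 is stable, but the small CNN that matches it on the data is not claimed to be stable. The next construction is small and stable at the same time.

**Theorem 3.** *Let $q\ge4$ be a power of two, and let $n=4q^{q/2+1}$. There is an explicit stable CNN $F$ with the following properties.*

1. *It uses only convolutions with filter size 2 and stride 2, $1\times1$ convolutions, and maxima over disjoint groups of channels.*
2. *It has $O(\log n)$ layers, at most $(\log_2n)^2$ channels, and $O(\log^5n)$ parameters.*
3. *The conclusions of Lemma 3 hold with $\gamma\ge1/16$ and*
$$D=2^{q/2}\ge n^{1/(2\log_2\log_2n)}.$$

*Proof.* Send a symbol $s$ to the line $(sa+b)_{a\in\mathbb F_q}$, where $b$ is uniform. This rule has length $q$ and is 1-private. Use it for $\ell=q/2$ levels, without repeating blocks.

Define the $q^2\times q^2$ matrix
$$W_{(s,b),(a,z)}=q^{-1/2}\big(\mathbf 1[z=sa+b]-1/q\big),$$
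a centered finite Radon transform. If two lines agree at $k$ points, the corresponding rows have inner product $(k-1)/q$. Lines with different slopes agree at exactly one point. Hence
$$(WW^\top)_{(s,b),(s',b')}=\mathbf 1[s=s']\big(\mathbf 1[b=b']-1/q\big).\tag{6}$$
This matrix is an orthogonal projection, so $\|W\|=1$.

Suppose that the $q$ children of a node hold the features $\lambda e_{sa+b}$, $a\in\mathbb F_q$, with $\lambda>0$. Applying $W$ to their concatenation gives $\lambda\sqrt q$ times the column of (6) indexed by $(s,b)$. For each slope, take the maximum over the $q$ intercepts. This operation is nonexpansive, and its result is
$$\lambda\sqrt q\,(1-1/q)\,e_s .$$

At the bottom, apply $\Phi$ to $x/\sqrt n$, with its biases divided by $\sqrt n$. This gives the features $\theta_0\sqrt{4q/n}\,e_z$. After $\ell$ levels, the root holds $\theta_0(1-1/q)^\ell e_s$. The readout $(e_1-e_0)/\sqrt2$ gives
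$$\gamma=\tfrac18(1-1/q)^{q/2}\ge\tfrac1{16}.$$

Concatenating $2^j$ neighboring feature vectors takes $j$ convolutions with filter size 2 and stride 2, each represented by a permutation matrix. All other affine maps above are $1\times1$ convolutions. The network therefore has $O(q\log q)=O(\log n)$ layers, at most $q^2$ channels, and $O(q^4)$ parameters per layer. The inequalities $q\le\log_2n\le q\log_2q$ give the remaining bounds. □

## 4 Conclusion

At fixed accuracy, a stable network of load $\Lambda$ can be evaluated by a sampling procedure with $O(\sqrt\Lambda)$ rounds. The resulting bounds on the number of pixels and on the shallow path norm are optimal up to a constant in the exponent. For trees whose filter size is a sufficiently large polynomial in the depth, this yields a threshold: the exponent of the worst-case complexity passes from $0$ to nearly $1$ when the number of channels becomes proportional to the depth. An explicit stable CNN with polylogarithmically many parameters is already beyond shallow networks of quasi-polynomial path norm.

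Three questions remain. We do not claim that Theorem 1 is sharp for a fixed number of channels, or in its dependence on $\varepsilon$. For filter size 2, the threshold is located only between two powers of $\log n$. Finally, our shallow lower bounds concern the path norm, and we do not know whether they hold for the width when the weights are unrestricted.

## Appendix A Proof of Theorem 1, part 2

Subtract $F(0)$ from $F$, so that the functions $J$ in (4) take values in $[-1,1]$. Put $p(x)=\mathbb E J(X)$ and $m_0=mN$. By (4), $\|p-F\|_\infty\le\varepsilon/2$.

For fixed $J$, the value $J(X)$ is a function of at most $m_0$ independent Bernoulli variables. Its expectation is a sum of products of factors $x_i$ and $1-x_i$, with coefficients in $[-1,1]$. Expanding these products gives a polynomial of degree at most $m_0$ whose coefficients have total absolute value at most $3^{m_0}$. The same bounds hold for the average $p$.

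For $j\ge1$ and independent uniform signs $\tau_1,\dots,\tau_j$,
$$x_{i_1}\cdots x_{i_j}=\frac{j^j}{j!}\,\mathbb E\Big[\tau_1\cdots\tau_j\Big(\frac1j\sum_k\tau_kx_{i_k}\Big)^j\Big],\qquad\frac{j^j}{j!}\le e^j.$$
For $y\in[-1,1]$, Taylor's formula gives
$$y^j=(-1)^j+j(-1)^{j-1}(y+1)_++\int_{-1}^1j(j-1)s^{j-2}(y-s)_+\,ds,$$
where the integral is omitted if $j=1$. The ReLU terms have total coefficient mass at most $3j$. Thus, with $V=3m_0(3e)^{m_0}$,
$$p(x)=a_0+V\,\mathbb E\big[a\,(\langle w,x\rangle+b)_+\big]$$
for a random triple satisfying $|a|\le1$, $\|w\|_1\le1$ and $|b|\le1$.

As in [3], let $G$ be obtained by replacing this expectation with the average of $M$ independent samples. Then $\|G\|_{\rm path}\le V$, and both $G$ and $p$ are $V$-Lipschitz for the maximum norm. At a fixed point, Hoeffding's inequality gives
$$\mathbb P\{|G(x)-p(x)|>\varepsilon/4\}\le2\exp\big(-M\varepsilon^2/(128V^2)\big).$$
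Take a union bound over a grid of mesh at most $\varepsilon/(8V)$. For some $M=O(nV^2\varepsilon^{-2}\log(V/\varepsilon))$, there is a realization with $\|G-p\|_\infty\le\varepsilon/2$.

Since $m_0\ge4/\varepsilon^2$, we have $V\le e^{O(m_0)}$ and $M\le ne^{O(m_0)}$. Increasing the constant $C$ in the definition of $Q$ completes the proof. □

## Appendix B Proof of Lemma 3, part 2

The first step is the pattern matrix argument of [24], which we include for completeness.

Let $\zeta\in\{\pm1\}^{n'}$ be the vector of signs produced in step 2. Let $\pi_s$ be its density under label $s$, relative to the uniform law. By the proof of part 1, any fewer than $D$ signs have the same law under both labels. Hence
$$\pi_1(\zeta)-\pi_0(\zeta)=\sum_{|S|\ge D}\kappa_S\prod_{i\in S}\zeta_i,\qquad|\kappa_S|\le2 .$$

Write $\beta_i=b_ie_{j_i}$ with $b_i\in\{\pm1\}$ and $j_i\in\{1,2\}$. Relative to the uniform law, the triple $(\alpha,j,b)$ has density $\pi_s\big((\alpha_{i,j_i}b_i)_i\big)$. Let $\phi(\alpha)$ and $\psi(j,b)$ be complex functions of modulus at most one. Denote by $\hat\phi$ the Fourier–Walsh coefficients of $\phi$, and by $\hat\psi_j$ those of $\psi(j,\cdot)$. With $S_j=\{(i,j_i):i\in S\}$,
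$$(\mathbb E_{\mu_1}-\mathbb E_{\mu_0})[\phi\psi]=\sum_{|S|\ge D}\kappa_S\,\mathbb E_j\big[\hat\phi(S_j)\,\hat\psi_j(S)\big].$$

Parseval's identity gives $\mathbb E_j\sum_S|\hat\psi_j(S)|^2\le1$. A given index set equals $S_j$ for at most one $S$, and then with probability $2^{-|S|}$ over $j$. Therefore
$$\sum_{|S|\ge D}\mathbb E_j|\hat\phi(S_j)|^2\le2^{-D}.$$
By the Cauchy–Schwarz inequality,
$$\big|(\mathbb E_{\mu_1}-\mathbb E_{\mu_0})[\phi\psi]\big|\le2^{1-D/2}.\tag{7}$$
Every pixel depends either on $\alpha$ alone or on $(j,b)$ alone. Thus (7) applies to $e^{\mathrm i\langle\omega,x\rangle}$ for every $\omega\in\mathbb R^n$.

Now consider one hidden unit with weight $w\ne0$. On the cube, its argument ranges over an interval of length $\lambda=\|w\|_1$. Extend the activation from this interval, by reflection, to a $2\lambda$-periodic 1-Lipschitz function. Its Fourier coefficients satisfy $\sum_k(\pi k/\lambda)^2|\hat\sigma_k|^2\le1$. Hence
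$$\sum_{k\ne0}|\hat\sigma_k|\le\lambda/\sqrt3\le\|w\|_1 .$$
Applying (7) term by term and summing over the hidden units gives
$$|\mathbb E_{\mu_1}G-\mathbb E_{\mu_0}G|\le2^{1-D/2}\,\|G\|_{\rm path}.$$
If $\mathbb E_\mu|G-F|\le\gamma/4$, the left side is at least $\gamma/2$. This proves the claim. □
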